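# Deterministic Moment Propagation for Worst-Case Residual Networks: Any Accuracy in Cubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider computing, without sampling, the output moments of a residual network with Gaussian input. Existing guarantees for moment propagation through several layers require a vanishing input variance or random weights. We remove both requirements. For every network of width $n$, fixed depth, bounded spectral norms and Lipschitz activations, including ReLU, we compute the output mean and covariance to root-mean-square error $\varepsilon$ per neuron in $e^{\mathrm{poly}(1/\varepsilon)}n^3$ deterministic operations. The order in $n$ is that of Gaussian moment matching. For probit, GeLU and sine activations, the factor depending on $\varepsilon$ is quasi-polynomial. For ReLU, a subexponential factor would derandomize constant-depth threshold circuits in subexponential time. For smooth activations we also bound the error of Gaussian moment matching itself, at order-one variance, by a quantity that can be computed for any given network.

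## 1 Introduction

Can the output distribution of a given network be computed accurately without sampling it? Robustness analysis, filtering and variational inference all ask for such a computation. The standard deterministic method replaces each layer's distribution by the Gaussian with the same mean and covariance. Kuang and Lin (2026) carry out this step exactly for residual layers, at a cost cubic in the width.

Exact steps do not make an exact method. Kuang and Lin prove second-order accuracy as the input variance tends to zero, and they give a two-layer network on which the method fails at unit variance. Wu et al. (2026) reach arbitrary accuracy by propagating higher cumulants. Their theorems concern random weights and polynomial activations, and they point out that their guarantees do not cover trained networks.

| Reference | Weights | Input variance | Activation | Guarantee |
|---|---|---|---|---|
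| Wright et al. (2024); Thompson and McCrory (2026); Kuang and Lin (2026) | any, one hidden layer | any | ReLU and others | exact moments |
| Kuang and Lin (2026) | any | tends to 0 | smooth | second order in the variance |
| Wu et al. (2026) | i.i.d. Gaussian | order one | polynomial | mean to any accuracy, on average over weights |
| **this paper** | **any with bounded spectral norm** | **order one** | **any Lipschitz** | **mean, covariance and marginal laws to any accuracy** |

*Table 1: Guarantees for deterministic propagation at fixed depth.*

This leaves two questions about a given network at order-one variance:

1. Can every accuracy be reached at cubic cost?
2. Can one certify that Gaussian moment matching is already accurate?

**Contribution.** We answer the first question affirmatively for all Lipschitz activations (Theorem 4.1), and the second for smooth activations (Theorem 4.3). We also show that three natural strengthenings of Theorem 4.1 would solve an open derandomization problem (Theorem 4.4).

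Two ideas give Theorem 4.1. First, once the means are carried separately, the network can be replaced by a polynomial network whose degree does not depend on the width. Second, the moments of that network are sums over graphs without bridges, and every such sum can be approximated using a bounded number of matrix products, whatever the treewidth of the graph.

**Related work.** Gaussian moment formulas for neurons go back at least to Frey and Hinton (1999). Cumulant propagation is due to Christiano et al. (2022). In the setting of Wu et al. (2026), it is much faster than our algorithm. De and Servedio (2014) approximate the distribution of a degree-$d$ Gaussian polynomial deterministically in time $O_{d,\varepsilon}(1)\,\mathrm{poly}(n^d)$. For polynomial approximations of a network, that exponent would grow with both accuracy and depth.

We use the norm bound for bridgeless graph sums of Bai and Silverstein (2010) and Mingo and Speicher (2012). Such sums underlie traffic probability (Male, 2020). Polynomial approximation followed by a diagram expansion is a familiar route to limit theorems for iterative algorithms (Bayati et al., 2015; Gorini et al., 2026). Here we need an algorithm, with error bounds uniform over all matrices of bounded norm. Our certificate uses Stein kernels and the second-order Poincaré method (Chatterjee, 2009; Nourdin and Peccati, 2012).

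**Roadmap.** §2 states the problem and the method. §3 gives examples of the obstacles. §4 states the guarantees, and §5 applies them. The appendices contain the proofs.

## 2 Moment propagation with centered polynomials and diagrams

We use the architecture of Kuang and Lin. All layers have width $n$, after padding if necessary. For $k=1,\dots,\ell$, let
$$
g^k(x)=\sigma(A^kx+b^k)+C^kx+d^k,\qquad z^k=A^kx^{k-1}+b^k,\qquad x^k=g^k(x^{k-1}).
$$
The input is $x^0=X\sim\mathcal N(\mu,\Sigma)$ and the output is $Y=x^\ell$. The activation acts elementwise and may differ between neurons.

**Definition 2.1.** Let $B\ge2$. The network is *$B$-bounded* if each activation is $B$-Lipschitz and $\Sigma$, $A^k$, $C^k$ have operator norm at most $B$. It is *analytic* if, in addition, each $\sigma'$ extends holomorphically to $|\operatorname{Im}z|<1$ with modulus at most $B$.

The biases and $\mu$ are unrestricted. Probit, GeLU, sine, tanh and softplus meet the analytic condition with an absolute constant.

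For a possibly random matrix $M$ and vector $y$, put
$$
\|M\|_p=\Big(\tfrac1n\,\mathbb E\operatorname{tr}(MM^\top)^{p/2}\Big)^{1/p},\qquad
\|y\|_p=\Big(\tfrac1n\,\mathbb E\sum_i|y_i|^p\Big)^{1/p}.
$$
Thus $\|M\|_2$ is the root-mean-square length of a row, and $\|I\|_2=1$. We write $M_i$ for row $i$, and $|y|$, $|y|_p$ for the ordinary Euclidean and $\ell_p$ norms. We count arithmetic operations, comparisons and evaluations of $\sigma$.

**Problem 1.** Given a $B$-bounded network and $\varepsilon\in(0,\frac12]$, find $\hat\mu$ and $\hat\Sigma$ with
$$
\|\hat\mu-\mathbb EY\|_2\le\varepsilon,\qquad \|\hat\Sigma-\operatorname{Cov}Y\|_2\le\varepsilon .
$$

Even for the identity network, the sample covariance needs order $n/\varepsilon^2$ samples to meet this requirement. So plain Monte Carlo also has cubic cost.

### 2.1 The centered polynomial network

We approximate $x^k$ by $\hat\mu^k+u^k$, where $\hat\mu^k$ is a computed vector and $u^k$ is a mean-zero polynomial in $X$. Start from $\hat\mu^0=\mu$ and $u^0=X-\mu$. At layer $k$, set
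$$
m^k=A^k\hat\mu^{k-1}+b^k,\qquad v^k=A^ku^{k-1}.
$$
For each neuron, choose a polynomial $P^k_i(v)$ approximating $\sigma(m^k_i+v)-\sigma(m^k_i)$, as specified in Appendix C. Then put
$$
\begin{aligned}
u^k&=P^k(v^k)-\mathbb EP^k(v^k)+C^ku^{k-1},\\
\hat\mu^k&=\sigma(m^k)+\hat e^k+C^k\hat\mu^{k-1}+d^k,
\end{aligned}\tag{1}
$$
where $\hat e^k$ is a computed estimate of $\mathbb EP^k(v^k)$. The algorithm returns $\hat\mu^\ell$ and an estimate of $\operatorname{Cov}u^\ell$. The centering of $u^k$ is symbolic and therefore exact.

### 2.2 Diagrams

**Definition 2.2.** A *diagram* is a finite multigraph with a special vertex $\infty$. The other vertices are *ordinary* and may have loops. Edges joining them to $\infty$ are *legs*. Each ordinary vertex carries a weight in $[-1,1]^n$. Each edge between ordinary vertices is oriented and carries an $n\times n$ matrix of operator norm at most 1.

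The *value* is the sum, over all assignments of indices in $\{1,\dots,n\}$ to the ordinary vertices, of the product of the corresponding entries. There are two kinds of diagram.

- In a *closed* diagram, each leg carries a vector of Euclidean norm at most 1. The value is a number.
- An *open* diagram has exactly two legs. Each carries a matrix of operator norm at most 1 whose outer index is free. The value is a matrix.

For a set $S$ of ordinary vertices, let $\partial S$ count the edges, including legs, with exactly one end in $S$. The diagram is *$r$-connected* if $\partial S\ge r$ for every nonempty $S$. Its *size* is its number of vertices plus edges. Its *radius* is the largest distance from $\infty$.

The expectations needed in §2.1 are linear combinations of 2-connected open diagrams (Lemma C.3). Problem 1 therefore reduces to the following.

**Problem 2.** Approximate the value of a 2-connected open diagram in $\|\cdot\|_2$.

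## 3 Explicit examples

In the first two examples, $X\sim\mathcal N(0,I_n)$.

**Example 1 (width and dense weights do not rescue moment matching).** Let $H$ be orthogonal with entries $\pm n^{-1/2}$. Put
$$
x^1=\operatorname{ReLU}(HX),\qquad x^2=Hx^1,\qquad Y=\operatorname{ReLU}(-H^\top x^2).
$$
Then $Y=0$. Gaussian moment matching gives every output the same positive mean, independent of $n$.

**Example 2 (why we center).** Let $x^1=\operatorname{ReLU}(X)$ and $z^2_1=n^{-1/2}\sum_j(x^1_j-\mathbb Ex^1_j)$. Replace ReLU by a polynomial whose Gaussian mean is wrong by $\eta$, keeping the biases fixed. Then $z^2_1$ shifts by $\eta\sqrt n$. A polynomial of degree $q\ge2$ in the next layer turns this into an error of order $(\eta\sqrt n)^q$. The root-mean-square error diverges as $n\to\infty$.

**Example 3 (why we approximate diagrams).** Place a rescaled adjacency matrix on every edge of the complete graph $K_r$. The resulting sum counts $r$-cliques. No exact algorithm is known whose exponent in $n$ is independent of $r$.

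## 4 Accuracy at order-one variance

**Theorem 4.1 (Any accuracy in cubic time).** A deterministic algorithm solves Problem 1 with at most $F$ products of $n\times n$ matrices and $Fn^2$ further operations, where
$$
F=\exp\Big((B^\ell/\varepsilon)^{O(2^\ell)}\Big).
$$
For analytic networks one may take
$$
F=\exp\Big(\big(B^\ell\log(1/\varepsilon)\big)^{O(2^\ell)}\Big).
$$
The implied constants are absolute.

The proof, in Appendix C, rests on a solution of Problem 2.

**Theorem 4.2 (Evaluation of diagrams).** Consider a 2-connected open diagram of size at most $s$ and radius at most $\rho$, and let $0<\delta\le1$. Its value can be computed deterministically to error $\delta$ in $\|\cdot\|_2$ with $2s$ matrix products and $(s/\delta)^{O(3^\rho s)}n^2$ further operations.

In a 3-connected part of a diagram, only large matrix entries matter, and each row has few of them. Cuts of two edges are handled by matrix multiplication. Appendix B gives the proof.

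We next turn to Gaussian moment matching itself. Let $Y^0=X$, and let $Y^k\sim\mathcal N(\mu^k_{\rm ana},\Sigma^k_{\rm ana})$ have the mean and covariance of $g^k(Y^{k-1})$. Define its average layer Jacobians by
$$
T^k=\operatorname{diag}\big(\mathbb E\sigma'(A^kY^{k-1}+b^k)\big)A^k+C^k .
$$
For $1\le l<k\le\ell$, put
$$
R^{kl}=A^kT^{k-1}\cdots T^{l+1},\qquad K^{kl}=R^{kl}\,T^l\,\Sigma^{l-1}_{\rm ana}(A^l)^\top .
$$
These are the method's own predictions for the response of $z^k$ to $x^l$ and for $\operatorname{Cov}(z^k,z^l)$. With $[M]_p=(\frac1n\sum_i|M_i|_p^2)^{1/2}$, define the *certificate*
$$
\tau_p=\max_{l<k}\big([R^{kl}]_p+[K^{kl}]_p\big),
$$
which is zero if $\ell=1$. Computing it takes $O(\ell^2)$ additional matrix products.

**Theorem 4.3 (Certificate for moment matching).** Suppose the network is $B$-bounded and the derivatives of $\sigma$ of orders 1 to 4 are bounded by $B$. For each $p\in[2,\infty)$ there is $c=c(\ell,B,p)$ such that
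$$
\|\mu^\ell_{\rm ana}-\mathbb EY\|_2+\|\Sigma^\ell_{\rm ana}-\operatorname{Cov}Y\|_2\le c\,\tau_p .
$$
Moreover, for every $k$ and every $h$ with $|h'|,|h''|\le1$, applied elementwise,
$$
\|\mathbb Eh(z^k)-\mathbb Eh(A^kY^{k-1}+b^k)\|_2\le c\,\tau_p .
$$

The proof is in Appendix D. The theorem allows strong correlations within a layer, as well as identity skip connections. The mechanism of Example 1 appears in the certificate as $R^{31}=-I$.

Finally, we examine the form of Theorem 4.1. A *threshold circuit* has gates $\mathbf 1\{w\cdot y\ge\theta\}$ with $w_j\in\{-1,0,1\}$ and integer $\theta$. Its size $S$ counts inputs and gates. *Approximate counting* asks for its acceptance probability on uniform bits to within $1/10$. We know of no deterministic algorithm that does this in time $\exp(S^\delta)$ for every $\delta>0$ and every fixed depth.

**Theorem 4.4 (Barriers).** Suppose that, for every fixed depth, a deterministic Turing machine estimates the mean of 2-bounded networks with rational parameters in one of the following senses.

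- **(a)** For ReLU, it achieves error $\varepsilon$ in $\|\cdot\|_2$ in time $\mathrm{poly}(n)\exp(\varepsilon^{-\delta})$, where $\delta>0$ can be taken arbitrarily small.
- **(b)** For ReLU, it achieves error $1/20$ in one prescribed coordinate in polynomial time.
- **(c)** For Heaviside activations in place of Lipschitz ones, it achieves error $1/20$ in $\|\cdot\|_2$ in polynomial time.

Then approximate counting at every fixed depth has a deterministic algorithm. Its time is $\exp(O(S^\delta))$ for every $\delta>0$ in case (a), and polynomial in cases (b) and (c).

The proof is in Appendix E.

## 5 Applications

### 5.1 Output distributions

**Corollary 5.1.** Within the first cost bound of Theorem 4.1, one can compute distributions $\nu_1,\dots,\nu_n$ whose Wasserstein-1 distances satisfy $\frac1n\sum_i d_{\rm W}(\nu_i,Y_i)\le\varepsilon$.

*Proof.* Let $W=Y-\hat\mu$. By the Poincaré inequality, $\|W\|_2\le L$ for some $L=B^{O(\ell)}$. Put $\delta=\varepsilon/4$, and let $T$ be the least multiple of $\delta$ above $4L^2/\varepsilon$. Divide $[-T,T)$ into $N$ cells of length $\delta$.

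Replace the function $y\mapsto\mathbb P(W_i>y)$ by its average on each cell, by 1 to the left of the cells, and by 0 to the right. The $L^1$ error is at most $\delta+\mathbb EW_i^2/T$. Its average over $i$ is at most $\varepsilon/2$.

The average on $[t,t+\delta)$ is $\delta^{-1}\mathbb E\min\{(W_i-t)_+,\delta\}$. Append one layer and use Theorem 4.1 to estimate this vector to error $\varepsilon/(4TN)$. Clipping to $[0,1]$ and taking running minima produces a survival function without increasing the largest error over cells. The additional average $L^1$ error is at most $\varepsilon/2$. Finally, $d_{\rm W}$ is the $L^1$ distance between survival functions. ∎

### 5.2 Expected losses

Place two networks with outputs $Y$ and $Y'$ side by side, and append a layer applying a Lipschitz loss $h$. Theorem 4.1 then computes $\frac1n\sum_i\mathbb Eh(Y_i-Y_i')$ to additive error $\varepsilon$. The weights may come from any training procedure that keeps spectral norms bounded.

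### 5.3 Delocalized networks

If all entries of $R^{kl}$ and $K^{kl}$ are at most $\alpha n^{-1/2}$ in magnitude, then $\tau_p\le2\alpha n^{1/p-1/2}$. This condition can be checked on a trained network.

It also holds with high probability, with $\alpha=O(\sqrt{\log n})$, when the $A^k$ have independent $\mathcal N(0,O(1)/n)$ entries and the other parameters are fixed. Indeed, both matrices equal $A^k$ times a matrix that is determined by the earlier layers and has bounded norm with high probability.

## 6 Limitations

Theorem 4.1 is a complexity result. Its factor $F$ is far too large for direct use, and its dependence on depth is triply exponential. For the mean alone, Monte Carlo needs only $O(n^2/\varepsilon^2)$ operations. We do not analyze rounding or track the constant in Theorem 4.3.

Errors are normalized by the largest width. A few inputs feeding a wide layer through order-one weights give $B$ of order $\sqrt n$. This happens in the random-network experiments of Kuang and Lin, which our bounds therefore do not explain. Attention is not covered.

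## 7 Extensions

The result for the mean also holds for inputs uniform on $\{-1,1\}^n$. For standard Gaussian $\xi$, the vector $\xi/\delta$ clipped to $[-1,1]$ is within $\sqrt\delta$ of $\operatorname{sign}\xi$ in $\|\cdot\|_2$. The network is $(2B^2)^\ell$-Lipschitz. It therefore suffices to prepend this clipping layer with $\sqrt\delta=\frac\varepsilon2(2B^2)^{-\ell}$ and solve Problem 1 to accuracy $\varepsilon/2$. At fixed $\ell$ and $B$, the cost remains $e^{\mathrm{poly}(1/\varepsilon)}n^3$.

## 8 Novelty and significance

To our knowledge, this is the first deterministic method that attains any prescribed accuracy on all fixed-depth ReLU networks of bounded spectral norm in time a fixed polynomial in the width. The non-Gaussian information that moment matching discards can thus be recovered without raising the cubic exponent. For smooth activations, the certificate identifies networks on which that information can safely be discarded.

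## References

- Z. Bai and J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.
- M. Bayati, M. Lelarge and A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
- S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.
- P. Christiano, E. Neyman and M. Xu. Formalizing the presumption of independence. arXiv:2211.06738, 2022.
- A. De and R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.
- B. Frey and G. Hinton. Variational learning in nonlinear Gaussian belief networks. *Neural Computation*, 1999.
- N. Gorini, C. Jones, D. Kunisky and L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729, 2026.
- S. Kuang and X. Lin. Exact Gaussian moment matching for residual networks: a second-order method. arXiv:2601.22307, 2026.
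- C. Male. Traffic distributions and independence. *Mem. Amer. Math. Soc.*, 2020.
- J. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 2012.
- I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- A. Thompson and M. McCrory. Uncertainty propagation through trained multi-layer perceptrons: exact analytical results. arXiv:2601.16830, 2026.
- O. Wright, Y. Nakahira and J. Moura. An analytic solution to covariance propagation in neural networks. *AISTATS*, 2024.
- W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton and P. Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.

## Appendix A. Preliminaries

Write $X=\mu+\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian. Gradients $\nabla$ and Jacobians $D$ are taken in $\xi$.

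The norms $\|\cdot\|_p$ increase with $p$, and $\|\operatorname{diag}y\|_p=\|y\|_p$. For matrices, Hölder's inequality gives
$$
\|MN\|_p\le\|M\|_{2p}\|N\|_{2p},\qquad \|M\|_2\le\|M\|_1^{1/4}\|M\|_3^{3/4}.
$$
Also $\|AM\|_p\le\|A\|_{\rm op}\|M\|_p$ for deterministic $A$.

For $p\ge2$, the inequality of Pisier (1986) gives, for locally Lipschitz integrable $G$,
$$
(\mathbb E|G-\mathbb EG|^p)^{1/p}\le2\sqrt p\,(\mathbb E|\nabla G|^p)^{1/p}.\tag{2}
$$
For $p=2$ the constant is 1, which is the Poincaré inequality. Jensen's inequality, applied to the spectral decomposition of $MM^\top$, gives
$$
\sum_i|M_i|^p\le\operatorname{tr}(MM^\top)^{p/2}.\tag{3}
$$
Hence a mean-zero vector $y(\xi)$ satisfies
$$
\|y\|_p\le2\sqrt p\,\|Dy\|_p.\tag{4}
$$

## Appendix B. Evaluation of diagrams

To *pin* an ordinary vertex is to fix its index. Its edges to unpinned vertices become legs, carrying rows or columns of their matrices. Factors involving only pinned vertices are scalars of modulus at most 1. For a set $S$ of unpinned vertices, $\partial S$ is unchanged.

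The next lemma is a form of the Mingo–Speicher bound, and we follow their argument.

**Lemma B.1.** A 2-connected closed diagram has value at most 1 in modulus. Consequently, the value of a 2-connected open diagram has operator norm at most 1.

*Proof.* Absorb loops into weights. The graph, including $\infty$, is 2-edge-connected. It can therefore be built from $\infty$ by adding ears: paths with new interior vertices whose two ends, possibly equal, are already present.

We maintain an order in which $\infty$ is both first and last, and every ordinary vertex has an earlier and a later neighbor. Insert the interior of each ear, in path order, just after its earlier end. An ear from $\infty$ to itself runs from first to last.

If both ends are the same ordinary vertex $w$, first split it into consecutive vertices $w,w'$ joined by an identity matrix. Give $w'$ weight 1, the existing edges from $w$ to later vertices, and one end of the ear. This preserves the value.

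Read in this order, the diagram is a composition of operators between tensor products of the leg vectors. Edges act by their matrices or transposes. A vertex with weight $\alpha$, with $a\ge1$ incoming and $b\ge1$ outgoing edges, acts by $\sum_i\alpha_i\,e_i^{\otimes b}(e_i^{\otimes a})^\top$. All these operators are contractions, which proves the first claim. For the second, contract the free indices with unit vectors. ∎

**Lemma B.2.** In a 2-connected open diagram, replacing one edge matrix $M$ by $M'$ changes the value by at most $\|M-M'\|_1$ in $\|\cdot\|_1$.

*Proof.* By linearity and the singular value decomposition, it suffices to put $ab^\top$ on the edge, for unit vectors $a,b$, and to show that the resulting value $V$ has $|\operatorname{tr}(TV)|\le1$ whenever $\|T\|_{\rm op}\le1$.

Taking this trace joins the two legs into one edge through $T$. Cut the rank-one edge into two legs at a new vertex $\infty$. Suppressing a vertex of degree two and subdividing an edge both preserve 2-edge-connectivity. So Lemma B.1 applies. ∎

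**Lemma B.3.** Let $0<\gamma\le1$. A 3-connected closed diagram of size at most $s$ and radius at most $\rho$ can be evaluated to error $\gamma$ in $(s/\gamma)^{O(3^\rho s)}$ operations. This assumes that each row, column and leg vector comes with a list of its entries exceeding a threshold that depends only on $s,\gamma,\rho$.

*Proof.* Put $N_0=1$, $\theta_t=\gamma/(sN_{t-1})$ and $N_t=N_{t-1}/\theta_t^2$. Then $N_t=(s/\gamma)^{3^t-1}$.

Take a breadth-first tree from $\infty$. We give each vertex $w$ at depth $t$ a set $I_w$ of indices.

- If $t=1$, it consists of the positions where the vector on the tree leg exceeds $\theta_1$ in modulus.
- If $t>1$, let $w'$ be the parent and $M$ the matrix on the tree edge, transposed if necessary. Put $I_w=\{j:|M_{ij}|>\theta_t\text{ for some }i\in I_{w'}\}$.

Rows have length at most 1, so $|I_w|\le N_t$.

Restrict the vertices to these sets one at a time, in breadth-first order, by multiplying their weights by indicators. The change caused by restricting $w$ is the value of the current diagram with $w$ confined to the complement of $I_w$.

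To bound this change, pin the parent, if it is ordinary, to one of its at most $N_{t-1}$ allowed indices. The tree edge is now a leg whose entries outside $I_w$ are at most $\theta_t$ in modulus. Delete this leg and absorb those entries into the weight of $w$. Deleting one edge leaves the diagram 2-connected, so Lemma B.1 bounds its value by $\theta_t$. The change is therefore at most $N_{t-1}\theta_t=\gamma/s$.

The fully restricted sum is within $\gamma$ of the value and has at most $N_\rho^s$ terms. The sets $I_w$ can be read from the lists for the threshold $\theta_\rho$, each of which has length at most $N_\rho$. ∎

**Proof of Theorem 4.2.** The set of all ordinary vertices has two boundary edges. Choose, by enumeration, an inclusion-minimal nonempty set $U$ with $\partial U=2$. Every nonempty proper subset of $U$ then has at least three boundary edges.

Let the two boundary edges meet $U$ at $w_1$ and $w_2$, possibly equal. Let $\Theta_{ij}$ be the sum for the subgraph induced on $U$, with $w_1$ pinned to $i$ and $w_2$ to $j$. If $w_1=w_2$, then $\Theta$ is diagonal.

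*Step 1: row and column sums.* Suppose $U$ is split into nonempty parts $U_1,U_2$ joined by $t$ edges. Then $2+2t=\partial U_1+\partial U_2\ge6$, so $t\ge2$. The induced subgraph with only $w_1$ pinned is therefore a 2-connected closed diagram. Multiply the weight of $w_2$ by the signs of row $i$ of $\Theta$, and apply Lemma B.1. This and the symmetric argument give
$$
\sum_j|\Theta_{ij}|\le1,\qquad\sum_i|\Theta_{ij}|\le1.\tag{5}
$$

*Step 2: entries.* With both $w_1$ and $w_2$ pinned, the induced subgraph is a 3-connected closed diagram. Its radius is at most $\rho$, because every path from $\infty$ enters $U$ through $w_1$ or $w_2$. Prepare the lists of large entries once, in $O(sn^2)$ operations. For each of the $n^2$ pairs $(i,j)$, Lemma B.3 gives an estimate $\tilde\Theta_{ij}$ with error at most $\gamma$. Set
$$
\hat\Theta_{ij}=\operatorname{sign}(\tilde\Theta_{ij})\,(|\tilde\Theta_{ij}|-\gamma)_+ .
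$$
This number lies between 0 and $\Theta_{ij}$, within $2\gamma$ of the latter. By (5) and the Schur test, $\|\Theta\|_{\rm op}\le1$ and $\|\hat\Theta\|_{\rm op}\le1$. Moreover,
$$
\|\Theta-\hat\Theta\|_1^2\le\|\Theta-\hat\Theta\|_2^2\le\frac{2\gamma}n\sum_{ij}|\Theta_{ij}|\le2\gamma .
$$

*Step 3: contraction.* Let $M_1,M_2$ be the boundary matrices, suitably transposed. If $U$ contains all ordinary vertices, return $M_1\hat\Theta M_2$.

Otherwise, replacing $U$ and its boundary edges by one edge carrying $M_1\Theta M_2$ preserves the value. It does not increase the radius. It also preserves 2-connectivity: the new boundary count of a set $S$ equals the old $\partial(S\cup U)$ if $S$ contains both outer ends, and the old $\partial S$ otherwise.

Put $M_1\hat\Theta M_2$ on the new edge instead, and repeat. By Lemma B.2, this changes the value by at most $\sqrt{2\gamma}$ in $\|\cdot\|_1$.

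There are at most $s$ rounds, each using two matrix products. The final error $E$ has $\|E\|_1\le s\sqrt{2\gamma}$ and $\|E\|_{\rm op}\le2$. Hence $\|E\|_2^2\le2s\sqrt{2\gamma}$. Take $\gamma=\delta^4/(8s^2)$. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 Polynomial activations

Let $0<\eta<\frac12$, and let $c_0$ be a large absolute constant. Put $\beta=c_0B$. Put $\lambda=\lceil c_0B/\eta\rceil$ in general, and $\lambda=\lceil c_0\log(B/\eta)\rceil$ in the analytic case.

**Lemma C.1.** Given $m\in\mathbb R$ and an integer $q\ge1$, let $\omega(v)=(\lambda|v|)^q/q!$. In $(q\lambda B/\eta)^{O(q)}$ operations one can compute $P(v)=\sum_{r=1}^q\alpha_rv^r$, with $|\alpha_r|\le\beta\lambda^q$, such that for all real $v$,
$$
|\sigma(m+v)-\sigma(m)-P(v)|\le\eta+\beta|v|\,\omega(v),\qquad |P'(v)|\le\beta(1+\omega(v)).
$$

*Proof.* Let
$$
\kappa(t)=\frac{\sin(2t/3)}{\pi t}\Big(\frac{\sin(t/9)}{t/9}\Big)^3,\qquad
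\tilde\sigma(x)=\int\sigma(x-t/\lambda)\,\kappa(t)\,dt .
$$
The Fourier transform $\hat\kappa$ equals 1 on $[-\frac13,\frac13]$ and vanishes outside $[-1,1]$. Since $\int|t\kappa(t)|\,dt<\infty$, we have $|\tilde\sigma-\sigma|=O(B/\lambda)$. The function $\tilde\sigma'$ is $O(B)$ and band-limited to $[-\lambda,\lambda]$. Bernstein's inequality gives $|\tilde\sigma^{(r)}|=O(B\lambda^{r-1})$, uniformly in $r\ge1$.

In the analytic case, let $h(x)=\operatorname{Re}\sigma'(x+\mathrm i/2)$, so that $|h|\le B$. The residue theorem gives $\sigma'=h*\operatorname{sech}(\pi\,\cdot)$. Thus $\sigma-\tilde\sigma$ is the convolution of $h$ with the kernel whose Fourier transform is
$$
\frac{1-\hat\kappa(\zeta/\lambda)}{\mathrm i\zeta\cosh(\zeta/2)} .
$$
This transform and its derivative have $L^2$ norm $O(e^{-\lambda/6})$. By Cauchy–Schwarz and Plancherel, the kernel has $L^1$ norm of the same order. So $|\tilde\sigma-\sigma|\le\eta/4$ in both cases.

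Let $P_0$ be the degree-$q$ Taylor polynomial of $\tilde\sigma(m+v)-\tilde\sigma(m)$. Taylor's theorem gives the claimed bounds for $P_0$, with $\eta/2$ and $O(B)$ in place of $\eta$ and $\beta$. Its coefficients are
$$
\frac{\lambda^r}{r!}\int\big(\sigma(m-t/\lambda)-\sigma(m)\big)\kappa^{(r)}(t)\,dt .
$$
Cauchy's estimate gives $\kappa^{(r)}(t)=O(r!\,(1+|t|)^{-4})$. Truncated Riemann sums, with $\kappa^{(r)}$ evaluated by its power series, therefore compute each coefficient to error $\eta/(2q^2q!)$ at the stated cost. The resulting $P$ satisfies $|P-P_0|\le\eta/2+|v|\omega$ and $|P'-P_0'|\le1+\omega$. ∎

### C.2 Approximation uniformly in the width

Set
$$
\Lambda=(3\beta B)^{\ell+1},\qquad \eta=\Big(\frac{\varepsilon}{4\Lambda^2}\Big)^4,\qquad Q=\lceil64\lambda^2\Lambda^2\rceil .
$$
Define moment orders and degrees backwards by
$$
p_\ell=6,\qquad q_k=Qp_k,\qquad p_{k-1}=2p_kq_k .
$$
Then $2q_k=(12Q)^{2^{\ell-k}}$. In (1), take $P^k_i$ from Lemma C.1 with center $m^k_i$ and degree $q_k$.

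**Lemma C.2.** Suppose $\|\hat e^k-\mathbb EP^k(v^k)\|_2\le\eta$ for all $k$. Then
$$
\|\hat\mu^\ell-\mathbb EY\|_2\le\varepsilon,\qquad\|\operatorname{Cov}u^\ell-\operatorname{Cov}Y\|_2\le\varepsilon/2 .
$$

*Proof.* We first show by induction that
$$
\|Du^k\|_{p_k}\le B(3\beta B)^k.\tag{6}
$$
This holds for $Du^0=\Sigma^{1/2}$. Assume it for $k-1$, and write $p=p_k$, $q=q_k$. Since $v^k$ has mean zero, (4) gives $\|v^k\|_r\le\Lambda\sqrt r$ for $2\le r\le2pq$. Using $q!\ge(q/e)^q$,
$$
\|\omega(v^k)\|_{2p}=\frac{(\lambda\|v^k\|_{2pq})^q}{q!}\le\big(e\lambda\Lambda\sqrt{2/Q}\big)^q\le2^{-q}.\tag{7}
$$
Hence $\|(P^k)'(v^k)\|_{2p}\le2\beta$. Now
$$
Du^k=\big(\operatorname{diag}((P^k)'(v^k))A^k+C^k\big)Du^{k-1},
$$
so Hölder's inequality gives $\|Du^k\|_p\le3\beta B\|Du^{k-1}\|_{2p}$. This proves (6).

Lemma C.1 and (7) also give
$$
\|\sigma(m^k+v^k)-\sigma(m^k)-P^k(v^k)\|_2\le\eta+\beta\|v^k\|_4\|\omega(v^k)\|_4\le\eta+2\beta\Lambda2^{-Q}\le2\eta .
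$$
The last step uses $\lambda\ge\log(1/\eta)$. By (1), $\hat\mu^k+u^k$ is therefore within $3\eta$ of $g^k(\hat\mu^{k-1}+u^{k-1})$ in $\|\cdot\|_2$. Each $g^k$ is $2B^2$-Lipschitz, so
$$
\|Y-\hat\mu^\ell-u^\ell\|_2\le3\eta(2B^2)^\ell\le\Lambda\eta .
$$
Taking expectations proves the claim for the mean. Centering shows that $r=Y-\mathbb EY-u^\ell$ has $\|r\|_2\le\Lambda\eta$.

For the covariance, write
$$
\Delta=\operatorname{Cov}Y-\operatorname{Cov}u^\ell=\mathbb E[(Y-\mathbb EY)r^\top]+\mathbb E[r(u^\ell)^\top].
$$
The Poincaré inequality gives $\operatorname{Cov}Y\preceq\Lambda^2I$ and $\operatorname{Cov}u^\ell\preceq\mathbb E[Du^\ell(Du^\ell)^\top]$. With (6) and $p_\ell=6$, these yield $\|\Delta\|_3\le2\Lambda^2$ and $\|Y-\mathbb EY\|_2,\|u^\ell\|_2\le\Lambda$. Cauchy–Schwarz then gives $\|\Delta\|_1\le2\Lambda^2\eta$. By interpolation, $\|\Delta\|_2\le2\Lambda^2\eta^{1/4}=\varepsilon/2$. ∎

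### C.3 Centering removes the bridges

Put $s=(12Q)^{2^\ell}$. This number exceeds $\beta$, $\lambda$, every $q_k$, $\log(1/\eta)$ and $3^{\ell+1}$.

**Lemma C.3.** Each of $\operatorname{diag}\mathbb EP^k(v^k)$ and $\operatorname{Cov}u^\ell$ is a linear combination of $s^{O(s)}$ 2-connected open diagrams of size at most $s$ and radius at most $\ell+1$. The coefficients are at most $\exp(s^{O(1)})$ in modulus. The graphs can be listed in $s^{O(s)}$ operations.

*Proof.* Expand (1) recursively. This writes $u^k$ as a sum over rooted ordered trees of depth $k$, whose leaves are copies of $u^0$. A vertex at layer $j$ has one of two forms:

- It has $r$ children, where $1\le r\le q_j$, joined to it by $A^j$. Its weight is the vector of degree-$r$ coefficients of $P^j$.
- It has one child, joined to it by $C^j$, and weight 1.

Each vertex multiplies its inputs entrywise, applies its weight and subtracts the expectation. In the second form the expectation is already zero. The vector $P^k(v^k)$ has the same expansion, with an uncentered root of the first form.

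For the mean, take one tree and attach two identity legs to its root. For the covariance, take two trees and attach one identity leg to each root.

Fix the indices at all vertices. Call a vertex *isolated* by a pairing of the leaves if no pair has exactly one leaf in its subtree. Expanding the centerings gives a sum over sets $Z$ of centered vertices, with sign $(-1)^{|Z|}$, in which the subtrees at $Z$ are replaced by their expectations. By Wick's formula, the expectation of that term is the sum over pairings that isolate every vertex of $Z$. Each pair contributes an edge carrying $\Sigma$.

Summing over $Z$ cancels every pairing that isolates a centered vertex. Every other pairing keeps coefficient 1.

The graph of a surviving pairing has no bridge. Indeed, the tree edges, together with one leg per root, form a spanning tree. Only its edges could be bridges. The subtree of each centered vertex, and each leaf, is left by a pairing edge. An uncentered root has a second leg. So the graph is 2-connected, and its radius is at most $\ell+1$.

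Each tree has at most $(\ell+1)\prod_kq_k\le s/(12Q)$ vertices. This gives the bounds on the size and on the number of trees and pairings. Finally, divide the matrices by $B$ and the weights by $\beta\lambda^{q_1}$, and move these factors into the coefficients. ∎

### C.4 Cost

Process the layers in order. At layer $k$, compute $m^k$ and the polynomials $P^k_i$. By Lemma C.1 this takes $\exp(s^{O(1)})n^2$ operations. All weights in the diagrams for $\mathbb EP^k(v^k)$ are then known.

Apply Theorem 4.2 to each diagram with $\delta=\exp(-s^{O(1)})$, small enough that the linear combination has error at most $\eta$. Its diagonal is $\hat e^k$. After the last layer, estimate $\operatorname{Cov}u^\ell$ to error $\eta\le\varepsilon/2$ in the same way. By Lemma C.2, the result solves Problem 1.

The total cost is $F$ matrix products and $Fn^2$ further operations, with $F=\exp(s^{O(1)})$. We have $\Lambda=B^{O(\ell)}$. Thus $Q=(B^\ell/\varepsilon)^{O(1)}$ in general, and $Q=(B^\ell\log(1/\varepsilon))^{O(1)}$ in the analytic case. Substituting into $s=(12Q)^{2^\ell}$ proves Theorem 4.1. ∎

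## Appendix D. Proof of Theorem 4.3

Constants in $\lesssim$ and $O(\cdot)$ now depend on $\ell,B,p$. Let $J^{kl}=\partial z^k/\partial x^l$ for $l<k$. All Jacobians of the network have operator norm $\lesssim1$ at every point. For any fixed vector $w$, the chain rule gives
$$
\sum_jw_j\nabla^2x^k_j=\sum_{l=1}^k\sum_m\Big(w^\top\frac{\partial x^k}{\partial x^l}\Big)_m\sigma''(z^l_m)\,\nabla z^l_m(\nabla z^l_m)^\top,\tag{8}
$$
$$
\nabla(J^{kl}w)_i=\sum_{l<r<k}\sum_jJ^{kr}_{ij}\,\sigma''(z^r_j)\,(J^{rl}w)_j\,\nabla z^r_j .\tag{9}
$$
If $\|M\|_{\rm op}\lesssim1$, the matrix of squared entries of $M$ has bounded row and column sums. It is therefore bounded on $\ell_{p/2}$, and
$$
\sum_m\Big(\sum_jM_{mj}^2y_j^2\Big)^{p/2}\lesssim|y|_p^p.\tag{10}
$$

In Steps 1 to 3, fix $k$ and write $z=z^k$, with true mean $\bar z$ and covariance $\nu$. Define
$$
t_i=\max_{1\le l<k}\big(|\mathbb EJ^{kl}_i|_p+|\operatorname{Cov}(z_i,z^l)|_p\big),
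$$
with $t_i=0$ if $k=1$. For an independent copy $\xi'$ of $\xi$, let
$$
V_i(\xi)=\int_0^1\mathbb E_{\xi'}(\nabla z_i)\big(s\xi+\sqrt{1-s^2}\,\xi'\big)\,ds,\qquad
\Gamma^l_{im}=\langle V_i,\nabla z^l_m\rangle .
$$
The Gaussian covariance identity (Chatterjee, 2009) states that, for smooth $G$ with gradient of polynomial growth,
$$
\mathbb E[(z_i-\bar z_i)G]=\mathbb E\langle V_i,\nabla G\rangle .\tag{11}
$$
In particular, $\mathbb E\Gamma^l_i=\operatorname{Cov}(z_i,z^l)$. Pointwise, $|V_i|\lesssim1$ and $|\Gamma^l_i|\lesssim1$.

**Step 1: fluctuations.** Write $\mathsf N(y)=(\mathbb E|y|_p^p)^{1/p}$. We claim that, for $1\le l<k$,
$$
\mathsf N(J^{kl}_i)+\mathsf N(\Gamma^l_i)\lesssim t_i,\qquad
\mathsf N(\Gamma^k_i-\nu_i)\lesssim t_i,\qquad
\mathbb E\operatorname{tr}|DV_i|^p\lesssim t_i^p.\tag{12}
$$
Apply (2) to each entry of $J^{kl}_i$, using (9) and (10). This gives
$$
\mathsf N(J^{kl}_i-\mathbb EJ^{kl}_i)\lesssim\sum_{l<r<k}\mathsf N(J^{kr}_i).
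$$
Downward induction on $l$ proves the bound for $J^{kl}_i$. By (8), $\mathbb E\operatorname{tr}|\nabla^2z_i|^p\lesssim t_i^p$. Jensen's inequality transfers this bound to $DV_i$.

Next,
$$
\nabla\Gamma^l_{im}=DV_i\,\nabla z^l_m+\nabla^2z^l_m\,V_i .
$$
By (3), the $p$th powers of the lengths of the first term sum over $m$ to $O(\operatorname{tr}|DV_i|^p)$. By (8), the squared length of the second term is $\lesssim\sum_{r<l}\sum_j(J^{lr}_{mj})^2(\Gamma^r_{ij})^2$. Hence (2) and (10) give, for $l\le k$,
$$
\mathsf N(\Gamma^l_i-\mathbb E\Gamma^l_i)\lesssim t_i+\sum_{1\le r<l}\mathsf N(\Gamma^r_i).
$$
Upward induction on $l$ completes (12).

**Step 2: pairs are nearly Gaussian.** Let $Z\sim\mathcal N(\bar z,\nu)$ be independent of $\xi$. Let $h:\mathbb R^2\to\mathbb R$ have second derivatives $\lesssim1$. Evaluate it at coordinates $i,j$ of $\bar z+\sqrt s\,(z-\bar z)+\sqrt{1-s}\,(Z-\bar z)$. By (11), the derivative of its expectation in $s$ is $\frac12\sum_{a,b}\mathbb E[(\Gamma^k_{ab}-\nu_{ab})\partial_{ab}h]$, where $a,b$ range over these two coordinates. So (12) gives
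$$
|\mathbb Eh(z_i,z_j)-\mathbb Eh(Z_i,Z_j)|\lesssim t_i+t_j.\tag{13}
$$

**Step 3: one layer.** Bound (13) is entrywise, and we need to control whole rows. Put $a_i=\mathbb E\sigma'(Z_i)$ and
$$
\psi_i(x)=\sigma(x)-\mathbb E\sigma(Z_i)-a_i(x-\bar z_i),\qquad \bar T=\operatorname{diag}(a)A^k+C^k .
$$
Then $x^k=\text{const}+\bar Tx^{k-1}+\psi(z)$. Define the operator
$$
\mathsf S_ih(x)=\int_0^1\mathbb E\,h'\big(\bar z_i+s(x-\bar z_i)+\sqrt{1-s^2}\,(Z_i-\bar z_i)\big)\,ds .
$$
It solves Stein's equation
$$
h(x)-\mathbb Eh(Z_i)=(x-\bar z_i)\,\mathsf S_ih(x)-\nu_{ii}(\mathsf S_ih)'(x),
$$
also when $\nu_{ii}=0$. Both $\psi_i$ and $\mathsf S_i\psi_i$ have mean zero under $Z_i$. Both $\mathsf S_i\psi_i$ and $\chi_i=\mathsf S_i^2\psi_i$ are $O(1)$, together with their first two derivatives.

Let $G$ have mean zero and $|\nabla G|\lesssim1$. Use Stein's equation and (11) twice. The terms containing $\Gamma^k_{ii}-\nu_{ii}$ or $DV_i$ are $O(t_i)$ by (12). This leaves
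$$
\begin{aligned}
\mathbb E[\psi_i(z_i)G]&=\mathbb E\big[\mathsf S_i\psi_i(z_i)\,\langle V_i,\nabla G\rangle\big]+O(t_i)\\
&=\mathbb E\big[\chi_i(z_i)\,V_i^\top\nabla^2G\,V_i\big]+O(t_i).
\end{aligned}\tag{14}
$$

First take $G$ to be the centered version of $w\cdot x^l$, with $|w|=1$ and $0\le l<k$. By (8),
$$
|V_i^\top\nabla^2G\,V_i|\lesssim\sum_{1\le r<k}|\Gamma^r_i|_\infty|\Gamma^r_i|,
$$
which has expectation $O(t_i)$. Taking the supremum over $w$ bounds the length of row $i$ of the covariance. Hence
$$
\|\operatorname{Cov}(\psi(z),x^l)\|_2\lesssim\|t\|_2.\tag{15}
$$

Next take the centered version of $w\cdot\psi(z)$. Earlier layers contribute $O(t_i)$ as before. The remaining part of $V_i^\top\nabla^2G\,V_i$ is $\sum_jw_j\sigma''(z_j)(\Gamma^k_{ij})^2$. Replacing $\Gamma^k_{ij}$ by $\nu_{ij}$ changes this by $O(|\Gamma^k_i-\nu_i|_\infty)$. So row $i$ of $\operatorname{Cov}\psi(z)$ is within Euclidean distance $O(t_i)$ of
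$$
\big(\nu_{ij}^2\,\mathbb E[\chi_i(z_i)\sigma''(z_j)]\big)_j .
$$
For the Gaussian vector $Z$, the same calculation has no error terms. Apply (13) to $\chi_i(x)\sigma''(y)$, and use $\sum_j\nu_{ij}^4\lesssim1$. We obtain
$$
\|\operatorname{Cov}\psi(z)-\operatorname{Cov}\psi(Z)\|_2\lesssim\|t\|_2.\tag{16}
$$

Finally, (9), (12) and the Poincaré inequality give $\operatorname{Var}((J^{kl}w)_i)\lesssim t_i^2$ for unit $w$. By (13), $|\mathbb E\sigma'(z_i)-a_i|\lesssim t_i$. Hence
$$
\big|\mathbb E[(\sigma'(z_i)-a_i)J^{kl}_i]\big|\lesssim t_i.\tag{17}
$$

If the layer's input is replaced by a Gaussian with the same moments, the remainder $\psi$ has mean zero and is uncorrelated with that input. Thus (13) and (15)–(17) give three statements, each with error $O(\|t\|_2)$ in $\|\cdot\|_2$:

- The mean and covariance of $x^k$ are obtained by one moment-matching step from the true mean and covariance of $x^{k-1}$.
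- $\operatorname{Cov}(x^k,x^l)\approx\bar T\operatorname{Cov}(x^{k-1},x^l)$ for $0\le l<k$.
- $\mathbb E\,\partial x^k/\partial x^l\approx\bar T\,\mathbb E\,\partial x^{k-1}/\partial x^l$ for $1\le l<k$.

**Step 4: stability of a moment-matching step.** Consider the map from an input mean and covariance to the output mean, the output covariance and $\bar T$. We claim it is $O(1)$-Lipschitz in $\|\cdot\|_2$ on input covariances of operator norm $O(1)$.

Differentiate along a segment of inputs. The quantities $\mathbb E\sigma(Z_i)$ and $a_i$ have bounded derivatives in $(\bar z_i,\nu_{ii})$. This handles the mean, $\bar T$, and the covariance between the activation and the skip connection, which is $\operatorname{diag}(a)A^k\Sigma_{\rm in}(C^k)^\top$ for input covariance $\Sigma_{\rm in}$.

The derivative of $\operatorname{Cov}(\sigma(Z_i),\sigma(Z_j))$ in $\nu_{ij}$ is bounded. Its derivatives in $\bar z_i$ and $\nu_{ii}$ are $\operatorname{Cov}(\sigma'(Z_i),\sigma(Z_j))$ and $\frac12\operatorname{Cov}(\sigma''(Z_i),\sigma(Z_j))$. Both are $O(|\nu_{ij}|)$. Since the rows of $\nu$ have bounded length, the claim follows.

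**Step 5: induction over layers.** We show that, with errors $O(\tau_p)$ in $\|\cdot\|_2$,
$$
\mathbb Ex^k\approx\mu^k_{\rm ana},\qquad
\operatorname{Cov}(x^k,x^l)\approx T^k\cdots T^{l+1}\Sigma^l_{\rm ana},\qquad
\mathbb E\frac{\partial x^k}{\partial x^l}\approx T^k\cdots T^{l+1}.
$$
Here $0\le l\le k$ in the second statement, and $1\le l\le k$ in the third.

These are exact for $k=0$. Suppose they hold for $k-1$. Then $\mathbb EJ^{kl}\approx R^{kl}$ and $\operatorname{Cov}(z^k,z^l)\approx K^{kl}$. Since $[M]_p\le\|M\|_2$, we get $\|t\|_2\lesssim\tau_p$. Step 4 gives $\bar T\approx T^k$. All the matrices involved have operator norm $O(1)$, so Steps 3 and 4 give the three statements for $k$.

The case $k=l=\ell$ is the first assertion of the theorem. The second follows from (13) and the Lipschitz dependence of $\mathbb Eh(Z_i)$ on $(\bar z_i,\nu_{ii})$. ∎

## Appendix E. Proof of Theorem 4.4

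Take a threshold circuit of size $S$ and depth $h$. By adding copying gates, arrange it in layers of width at most $S$. Let $X$ be standard Gaussian, and put $r(y)=\operatorname{ReLU}(y)-\operatorname{ReLU}(y-1)$.

For integer $y$, we have $r(y-\theta+1)=\mathbf 1\{y\ge\theta\}$. Outside an event of probability at most $1/50$, all the values $r(20SX_i)$ equal the fair bits $\mathbf 1\{X_i>0\}$. So there is a ReLU network with $h+2$ layers, width $2S$ and operator norms at most $40S$ whose scalar output lies in $[0,1]$ and has mean within $1/50$ of the acceptance probability.

Divide each weight matrix by $40S$, and the biases of layer $k$ by $(40S)^k$. All operator norms are now at most 1. By homogeneity, the output is multiplied by $\gamma=(40S)^{-(h+2)}$.

**(a)** Accuracy $\varepsilon=\gamma/(40S)=S^{-O(h)}$ in $\|\cdot\|_2$ determines the mean of the output coordinate to within $\gamma/20$. This solves approximate counting in time $\mathrm{poly}(S)\exp(S^{O(h\delta)})$, and $\delta$ is arbitrary.

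**(b)** Run $\gamma^{-2}$ copies of the rescaled network on disjoint inputs, and output $\gamma$ times their sum. This last linear map has norm 1, and the width is polynomial in $S$. The mean of the output equals that of the network before rescaling.

**(c)** Heaviside gates produce the input bits exactly. With $n=S$, write each circuit gate as $\mathbf 1\{(w\cdot y-\theta+\frac12)/n>0\}$, and repeat the top gate in all $n$ output positions. Every weight matrix has entries at most $1/n$ in modulus, so it has operator norm at most 1. Every output has mean equal to the acceptance probability. Averaging the $n$ estimates therefore gives error at most $1/20$. ∎
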